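# Equivalence of $L_p$-Metric Capacities of Function Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Generalization bounds for neural networks are often stated through the $L_1$-metric capacity, whereas chaining and minimax theory require the larger $L_2$-metric capacity. We prove that the logarithms of these two capacities are equivalent at every scale, up to absolute constants. No boundedness or regularity is assumed, no logarithmic factor is lost, and the functions may take values in any metric space. More generally, passing from $L_p$ to $L_q$ multiplies the logarithm of the capacity by $O((q/p)^2)$, and this order is optimal. The proof rests on a container theorem for the sets on which two functions disagree. As consequences, we bound local Rademacher complexities by an entropy integral of the $L_1$-metric capacity, and we show that this capacity determines the minimax cumulative risk of least squares regression for every bounded class.**

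***Index Terms*—Metric capacity, Uniform entropy, Learning theory, Local Rademacher complexity, Container method**

## I. INTRODUCTION

Covering numbers taken uniformly over all input distributions turn the structure of a model class into a distribution-free guarantee. Two versions are in common use. The $L_1$-metric capacity [2], [3] is the one traditionally computed for neural networks, including radial basis function (RBF) networks [4], [5]. The $L_2$-metric capacity is the one needed for local Rademacher complexities [6] and for minimax rates [7]. This paper determines how much larger the second can be than the first.

The question arises from the work of Lei, Ding and Zhang [1]. To analyze RBF networks, they bounded local Rademacher complexities directly by the $L_1$-metric capacity. They pointed out that this capacity can be easier to estimate, and suggested a further gain for classes where it is much smaller than its $L_2$ counterpart [1, Remark 4]. Their bound uses a cover at a single scale. It leaves open whether such classes exist, and whether $L_1$ information suffices for optimal learning rates.

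The best available comparisons pass through the shattering dimension, which Alon et al. [8] related to covering numbers. Mendelson and Vershynin [9] obtained an optimal entropy bound in terms of this dimension. For bounded real-valued classes, their result compares the two logarithmic capacities at scale $\epsilon$ up to a factor $\log(1/\epsilon)$. Rudelson and Vershynin [10] removed this factor from the complete entropy integral. They also removed it at each individual scale under a regularity assumption. Recent work [11], [12] has sharpened the scale at which dimension-based covers exist. This approach has two limitations:

1. The shattering dimension determines the logarithmic capacity only up to a factor $\log(1/\epsilon)$, so a comparison through it must lose that factor in general. The regularity assumption of [10] requires the dimension to grow at least polynomially in $1/\epsilon$. It excludes VC classes and the fixed-size RBF classes of [1], and its parameter enters the constants.
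2. The arguments use the order of the real line. The capacity of Haussler [3] is defined for outputs in an arbitrary metric space, such as vectors, labels or probability distributions.

In this paper we compare the capacities directly and remove both limitations. We attach weights to sample points, so that deviations of all sizes can be treated together. We then alternate two reductions: passing to a random subsample, and confining the remaining disagreements to a small container. The resulting recursion gives the optimal dependence on the exponents.

Section II fixes the definitions, and Section III states the main theorem and its optimality. Section IV develops the argument on weighted samples. Section V derives consequences for learning, and Section VI concludes. The longer proofs are in the appendix.

## II. PROBLEM FORMULATION

Logarithms are natural, and $\#S$ is the cardinality of $S$. The letters $c,C$ stand for positive absolute constants, which need not be the same at each occurrence. Table I lists the recurring symbols.

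TABLE I. NOTATIONS

| Symbol | Meaning |
|---|---|
| $H_p(\epsilon)$ | logarithm of the $L_p$-metric capacity, Eq. (1) |
| $v(\mathcal F,t)$ | shattering dimension at scale $t$ |
| $m_i$, $m(S)$ | weight of a sample point, and $\prod_{i\in S}m_i$ |
| $\lvert U\rvert_s$ | weighted size of $U$, Eq. (8) |
| $D_a(f,g)$ | disagreement set at level $a$, Eq. (8) |

### A. Metric capacities

Let $\mathcal F$ be a nonempty class of maps from a set $\mathcal X$ into a metric space $(\mathcal A,\rho)$. A probability measure $P$ and an exponent $1\le p<\infty$ define the $L_p(P)$ distance $(\int\rho(f,g)^p\,dP)^{1/p}$. Let $\mathcal N(\epsilon,\mathcal F,L_p(P))$ be the least number of closed balls of radius $\epsilon$ that cover $\mathcal F$. We write

$$H_p(\epsilon):=\sup_P\log\mathcal N(\epsilon,\mathcal F,L_p(P)),\tag{1}$$

where $P$ ranges over finitely supported probability measures. Allowing only empirical measures, as in [1], gives the same quantity up to a factor $2$ in $\epsilon$.

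Clearly $H_p\le H_q$ for $p\le q$. For a fixed measure there is no converse. Under the uniform measure on $N$ points, the functions $\sqrt N\,\mathbf 1_{\{i\}}$ lie in one $L_1$ ball of radius $N^{-1/2}$, yet they are $\sqrt2$-separated in $L_2$. Any converse must therefore exploit the supremum in Eq. (1).

### B. Shattering dimension

A real-valued class $t$-shatters a finite set $S$ if there are levels $(s_x)_{x\in S}$ with the following property. For each $S'\subset S$, some $f$ in the class satisfies $f(x)\ge s_x+t$ on $S'$ and $f(x)\le s_x$ on $S\setminus S'$. The largest size of such a set is $v(\mathcal F,t)$.

The cube $\{0,1\}^v$ contains at least $e^{v/8}$ points at mutual Hamming distance greater than $v/4$. Using the uniform measure on a shattered set, we get

$$v(\mathcal F,8\epsilon)\le 8H_1(\epsilon).\tag{2}$$

For $[-1,1]$-valued classes, Eq. (2) and [9] give

$$H_2(\epsilon)\le CH_1(c\epsilon)\log(2/\epsilon),\qquad 0<\epsilon<1.\tag{3}$$

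The following result is needed only for part (b) of our main theorem.

**Theorem 1** ([10, Eq. (1.4)], with exponent $1/2$)**.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\mathcal G$ consist of at least two $[-1,1]$-valued functions on $n$ points. Suppose that any two of them differ by at least $t\in(0,1/2)$ at some point. Then*

$$\log\#\mathcal G\le Cv\log^{3/2}\frac{en}{vt},\qquad v=v(\mathcal G,c_0t).\tag{4}$$

## III. MAIN RESULTS

**Theorem 2** (Main result)**.** *Let $1\le p\le q<\infty$ and $\epsilon>0$.*

*(a) Every class of maps into a metric space satisfies*

$$H_q\big(C(q/p)^{408}\epsilon\big)\le C(q/p)^2H_p(\epsilon).\tag{5}$$

*(b) Every real-valued class satisfies*

$$H_q(C\epsilon)\le Cq^2H_1(\epsilon).\tag{6}$$

*The same bounds hold for $L_q(P)$-covers with centers in $\mathcal F$, under any probability measure $P$ for which the class's pairwise distances (in part (b), its members) are measurable.*

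In particular, for every class and every scale,

$$H_1(C\epsilon)\le H_2(C\epsilon)\le CH_1(\epsilon).\tag{7}$$

Theorem 2 is proved in part B of the appendix. The next result, proved in part C, shows that the quadratic factor is necessary however much the radius is enlarged.

**Theorem 3.** *For all $1\le p\le q<\infty$ and $K\ge1$, there are a finite $\{0,1\}$-valued class and an $\epsilon>0$ such that*

$$H_q(K\epsilon)\ge c\,(q/p)^2H_p(\epsilon)>0.$$

**Remark 1.** Eq. (7) removes the logarithm, the boundedness assumption and the restriction to real values from Eq. (3). It needs none of the regularity assumed in [10, Theorem 1.3]. For vector-valued classes, its constants depend on neither the output dimension nor the norm. Eq. (5) also gives $H_{2p}(C\epsilon)\le CH_p(\epsilon)$ with one constant for all $p$.

**Remark 2.** Eq. (7) settles the possibility raised in [1, Remark 4]. Up to constants in the radius and in the exponent, the $L_1$-metric capacity is never smaller than the $L_2$-metric capacity. Its convenience therefore comes at no cost in order: every distribution-free $L_1$ estimate is also an $L_q$ estimate.

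**Remark 3.** Uniform entropy is often defined at radius $\epsilon\|F\|_{L_q(P)}$, where $F>0$ is an envelope of the class. The change of measure $dP'\propto F^q\,dP$ identifies this quantity with $H_q(\epsilon)$ for the class $\{f/F\}$. Theorem 2 thus applies to that definition too.

## IV. CAPACITY BOUNDS ON WEIGHTED SAMPLES

Throughout this section and part A of the appendix, we fix $p\ge1$, $h\ge1$ and $\kappa\ge16$, and assume that $H_p(1/2)\le h$.

**Definition 1.** A *weighted sample* is a finite family $(x_i,m_i)_{i\in I}$ with $x_i\in\mathcal X$ and $m_i\ge\kappa$. Points may repeat. For $U\subset I$, $s\ge0$ and $a>0$, put

$$|U|_s:=\sum_{i\in U}m_i^{-s},\qquad D_a(f,g):=\big\{i\in I:\rho(f(x_i),g(x_i))>a\,m_i^{200/p}\big\}.\tag{8}$$

A nonempty finite class $\mathcal G\subset\mathcal F$ is *admissible* if $\log\#\mathcal G\le\kappa h/8$.

The condition $|U|_\theta\le h$ becomes more restrictive as $\theta$ decreases. If all weights equal $m$, it says that $\#U\le hm^\theta$.

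We use three elementary facts. First, the triangle inequality gives

$$D_{a+b}(f,g)\subset D_a(f,u)\cup D_b(u,g).\tag{9}$$

Second, let $T\subset I$, and apply $H_p(1/2)\le h$ to the probability measure proportional to $\sum_{i\in T}m_i^{-s}\delta_{x_i}$. This splits any $\mathcal G\subset\mathcal F$ into at most $e^h$ parts of diameter at most $1$. For $f,f'$ in the same part,

$$\sum_{i\in T\cap D_1(f,f')}m_i^{200-s}\le|T|_s.\tag{10}$$

Third, if $W$ is a sum of independent indicators with $\mathbb EW\ge\kappa h$, then

$$\Pr\{W\le h\}\le e^h\,\mathbb Ee^{-W}\le e^{h-\kappa h/2}.\tag{11}$$

An admissible class has at most $e^{\kappa h/4}$ pairs. A union bound over one such event for each pair therefore gives probability at most $e^{h-\kappa h/4}\le e^{-3}$.

The central step is the following theorem, proved in part A of the appendix. It says that if each function disagrees with a reference function on a small set, then many of these sets fit in one small container.

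**Theorem 4** (Containers)**.** *Let $\theta,\ell\ge1$ be integers, let $a>0$, and let $U\subset I$ satisfy $|U|_\theta\le h$. Let $\mathcal G$ be admissible and $g\in\mathcal F$. Suppose that*

$$|U\cap D_a(f,g)|_\ell\le h\qquad\text{for all }f\in\mathcal G.$$

*Then there is a set $V\subset U$ with $|V|_{3\ell+2}\le h$ such that $U\cap D_{a+1}(f,g)\subset V$ for at least a fraction $e^{-70\theta^2h}$ of all $f\in\mathcal G$.*

Combining containers with subsampling extends the capacity assumption to much larger samples.

**Theorem 5.** *Let $\theta\ge1$ be an integer, let $U\subset I$ satisfy $|U|_\theta\le h$, and let $\mathcal G$ be admissible. There is a subclass $\mathcal G'\subset\mathcal G$ with $\#\mathcal G'\ge e^{-1100\theta^2h}\,\#\mathcal G$ such that*

$$\#\big(U\cap D_{\theta^8}(f,f')\big)\le h\qquad\text{for all }f,f'\in\mathcal G'.$$

*Proof.* We use induction on $\theta$. If $\theta\le200$, then $|U|_{200}\le h$. Apply Eq. (10) with $T=U$ and $s=200$, and take the largest part.

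Now let $\theta>200$, and set

$$\ell=\lceil\theta/10\rceil,\qquad\theta_1=\theta-\ell+2\le0.91\,\theta,\qquad\theta_2=3\ell+2\le0.325\,\theta,\qquad a=\theta_1^8.$$

Form $U'\subset U$ by keeping each $i$ independently with probability $m_i^{1-\ell}$. Then $\mathbb E|U'|_{\theta_1}=|U|_{\theta+1}\le h/16$, so $|U'|_{\theta_1}\le h$ with probability at least $15/16$. If a pair $f,g\in\mathcal G$ has $|U\cap D_a(f,g)|_\ell>h$, then

$$\mathbb E\,\#(U'\cap D_a(f,g))=|U\cap D_a(f,g)|_{\ell-1}\ge\kappa h.$$

By Eq. (11) and the union bound, we can fix $U'$ such that $|U'|_{\theta_1}\le h$ and, for all $f,g\in\mathcal G$,

$$\#(U'\cap D_a(f,g))\le h\quad\Longrightarrow\quad|U\cap D_a(f,g)|_\ell\le h.\tag{12}$$

Apply the induction hypothesis to $(\theta_1,U',\mathcal G)$ to obtain $\mathcal G_1$, and fix $g\in\mathcal G_1$. By Eq. (12), Theorem 4 applies to $\mathcal G_1$. It gives a set $V$ with $|V|_{\theta_2}\le h$ and a subclass $\mathcal G_2\subset\mathcal G_1$ whose members satisfy $U\cap D_{a+1}(f,g)\subset V$. Apply the induction hypothesis to $(\theta_2,V,\mathcal G_2)$ to obtain $\mathcal G'$.

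Let $f,f'\in\mathcal G'$. Eq. (9) gives $U\cap D_{2a+2}(f,f')\subset V$. Since $0.91^8<0.48$, we have $2a+2\le\theta^8$. Hence

$$U\cap D_{\theta^8}(f,f')\subset V\cap D_{\theta_2^8}(f,f'),$$

and the right side has at most $h$ elements. Finally,

$$\log\frac{\#\mathcal G}{\#\mathcal G'}\le\big[1100(0.91^2+0.325^2)+70\big]\theta^2h\le1100\,\theta^2h.\qquad\square$$

**Remark 4.** Several ingredients come from earlier work. Eq. (12) is a weighted $\epsilon$-net argument [13]. The proof of Theorem 4 uses fingerprints, as in Kleitman and Winston [14] and the hypergraph container method [15], [16]. It also uses the fact that conditioning on random coordinates reduces correlations [17], [18]. For set systems, related questions on traces were studied in [19], [20]. The new steps are the count of fingerprints by the metric capacity (Lemmas 8 and 9) and the recursion above.

## V. GENERALIZATION PERFORMANCE FROM THE $L_1$-METRIC CAPACITY

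This section combines Theorem 2 with standard $L_2$ arguments. To avoid measurability questions, $\mathcal F$ is here a countable class of measurable real-valued functions. The proofs are in part D of the appendix.

### A. Controlling local Rademacher complexities

Let $X_1,\dots,X_n$ be independent with law $P$, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Write $R_n\mathcal G=\sup_{f\in\mathcal G}n^{-1}\sum_i\sigma_if(X_i)$.

**Corollary 6.** *Suppose that $\|f\|_\infty\le b$ for all $f\in\mathcal F$, and that $\mathcal F_r=\{f\in\mathcal F:\int f^2dP\le r\}$ is nonempty, where $r>0$. For every $0\le\alpha\le\sqrt r/2$,*

$$\mathbb ER_n\mathcal F_r\le C\left[\alpha+\frac1{\sqrt n}\int_\alpha^{\sqrt r}\sqrt{H_1(c\epsilon)}\,d\epsilon+\frac{b\,H_1(c\sqrt r)}n\right].\tag{13}$$

**Remark 5.** Eq. (13) has the form of the known $L_2$ bounds [21], [22], with $H_1$ in place of $H_2$. For comparison, the fixed point given by [1, Theorem 4] has order $\inf_\epsilon[\epsilon+H_1(\epsilon)/n]$ when $b=1$. If $H_1(\epsilon)\asymp\epsilon^{-\gamma}$ with $0<\gamma<2$, this is $n^{-1/(1+\gamma)}$, whereas Eq. (13) gives $n^{-2/(2+\gamma)}$. That particular rate can also be obtained from [10]. Eq. (13) holds for every growth profile with the same constants.

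### B. Characterizing the minimax risk

Let $\mathcal F$ take values in $[-1/2,1/2]$. Consider all laws $P$ of $(X,Y)$ with $|Y|\le1$ whose regression function $f^*$ belongs to $\mathcal F$. Put $\mathcal E(f)=\mathbb E(f(X)-Y)^2$. The minimax cumulative risk under the least favorable input distribution is

$$\mathcal V_n:=\sup_{P_X}\ \inf_{(\hat f_t)}\ \sup_P\ \sum_{t=1}^n\big[\mathbb E\,\mathcal E(\hat f_t)-\mathcal E(f^*)\big].$$

Here $\hat f_t$ may depend on $P_X$ and on the first $t-1$ independent examples. The inner supremum is over the laws with marginal $P_X$.

**Corollary 7.** *Let $\Psi(n)=\inf_{\epsilon>0}[H_1(\epsilon)+n\epsilon^2]$. For every such class and every $n\ge1$,*

$$c\,\Psi(n)\le\mathcal V_n\le C\,\Psi(n).\tag{14}$$

*Moreover, some estimator that uses $n$ examples and no knowledge of $P_X$ satisfies $\mathbb E\,\mathcal E(\hat f)-\mathcal E(f^*)\le C\Psi(n)/n$ for all these laws.*

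**Remark 6.** Characterizations of this kind by $L_2$ or Hellinger entropy go back to Haussler and Opper [23] and Yang and Barron [7]. Corollary 7 shows that the $L_1$-metric capacity already contains the same distribution-free information.

## VI. CONCLUSIONS

For finite exponents, the logarithmic $L_p$-metric capacities of a class are all equivalent, whatever its output space. The optimal cost of passing from $p$ to $q$ is of order $(q/p)^2$. An $L_1$ estimate therefore suffices for chaining and determines the cumulative risk of least squares regression. Our absolute constants are very large, so the results concern orders of magnitude. We have not determined whether the polynomial enlargement of the radius in Eq. (5) can be removed in general, as it is in Eq. (6).

## APPENDIX

### A. Proofs on containers

Assume the hypotheses of Theorem 4. For $f\in\mathcal G$ put

$$A_f=U\cap D_{a+1}(f,g),\qquad B_f=U\cap D_a(f,g).$$

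Thus $A_f\subset B_f$ and $|B_f|_\ell\le h$. Let $\Delta$ be the family of all sets contained in at least one $A_f$. It is closed under taking subsets. For a vector $\lambda$ we write $\lambda(S)=\prod_{i\in S}\lambda_i$.

**Lemma 8.** *If $0\le\lambda_i\le m_i^{-\ell-1}$ for all $i\in U$, then*

$$\log\sum_{S\in\Delta}\lambda(S)\,m(S)\le4h+4\sum_{i\in U}\frac{\lambda_i}{m_i}.$$

*Proof.* Form $T\subset U$ by keeping each $i$ independently with probability $\lambda_im_i^2\le1$. Then

$$\sum_{S\in\Delta}\lambda(S)m(S)=\mathbb E\sum_{S\in\Delta,\ S\subset T}m(S)^{-1}.\tag{15}$$

Fix $T$. Partition $\mathcal G$ as in Eq. (10) with $s=3$, and choose a representative of each part. Suppose that $S\subset A_f\cap T$, and let $f'$ represent the part of $f$. By Eq. (9), the set $E=S\setminus B_{f'}$ lies in $T\cap D_1(f,f')$. Hence $\sum_{i\in E}m_i\le|T|_3$.

Since $e^{-m}\le m^{-3}$ for $m\ge16$, the number of subsets $E\subset T$ satisfying this inequality is at most

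$$e^{|T|_3}\prod_{i\in T}(1+e^{-m_i})\le e^{2|T|_3}.$$

The remaining part $S\cap B_{f'}$ is a subset of $T\cap B_{f'}$. The sum of $m(\cdot)^{-1}$ over all such subsets is at most $\exp|T\cap B_{f'}|_1$. With $M=\max_{f\in\mathcal G}|T\cap B_f|_1$, it follows that Eq. (15) is at most

$$e^h\,\mathbb E\,e^{2|T|_3+M}\le e^h\big(\mathbb Ee^{4|T|_3}\big)^{1/2}\big(\mathbb Ee^{2M}\big)^{1/2}.$$

We now use $e^x-1\le2x$ on $[0,1]$. Independence gives

$$\mathbb Ee^{4|T|_3}\le\exp\Big(8\sum_{i\in U}\lambda_i/m_i\Big).$$

Since $\kappa\le m_i$, it also gives

$$\mathbb Ee^{\kappa|T\cap B_f|_1}\le\exp\Big(2\kappa\sum_{i\in B_f}\lambda_im_i\Big)\le e^{2\kappa|B_f|_\ell}\le e^{2\kappa h}.$$

By admissibility,

$$\big(\mathbb Ee^{2M}\big)^{1/2}\le\big(\mathbb Ee^{\kappa M}\big)^{1/\kappa}\le\big(\#\mathcal G\cdot e^{2\kappa h}\big)^{1/\kappa}\le e^{3h}.$$

Multiplying these bounds proves the lemma. $\square$

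**Lemma 9.** *The sum $Z=\sum_{S\in\Delta}m(S)^{-\ell-1}$ satisfies $\log Z\le35\,\theta^2h$.*

*Proof.* Draw $S\in\Delta$ with probability $m(S)^{-\ell-1}/Z$. Put $\xi_i=\mathbf 1\{i\in S\}$ and $w=\mathbb E\log m(S)$. We denote Shannon entropy by $\operatorname{Ent}$.

Comparing $\xi_i$ with a Bernoulli variable of odds $m_i^{-\theta}$, Gibbs' inequality gives

$$\operatorname{Ent}(\xi_i)\le\theta\,\mathbb E\xi_i\log m_i+m_i^{-\theta}.$$

Since $\operatorname{Ent}(S)=\log Z+(\ell+1)w$, we obtain

$$\log Z\le\operatorname{Ent}(S)\le\phi_0:=\sum_{i\in U}\operatorname{Ent}(\xi_i)\le\theta w+h.\tag{16}$$

It remains to bound $w$.

Let $J=2\theta$. Independently of $S$, give the elements of $U$ independent uniform colors from $\{1,\dots,J\}$. Let $U_j$ be the $j$-th color class, let $U_{\le j}=U_1\cup\dots\cup U_j$, and let $U_{\le0}=\emptyset$. Entropies below are computed for a fixed coloring, and $\mathbb E_\chi$ averages over colorings. Define

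$$\phi_j=\sum_{i\in U}\mathbb E_\chi\operatorname{Ent}\big(\xi_i\mid\xi_{U_{\le j}\setminus\{i\}}\big),$$

$$\Gamma_j=\sum_{i\in U_j}\operatorname{Ent}\big(\xi_i\mid\xi_{U_{\le j-1}}\big)-\operatorname{Ent}\big(\xi_{U_j}\mid\xi_{U_{\le j-1}}\big).$$

The chain rule, together with the fact that conditioning reduces entropy, gives

$$\operatorname{Ent}\big(\xi_{U_j}\mid\xi_{U_{\le j-1}}\big)\ge\sum_{i\in U_j}\operatorname{Ent}\big(\xi_i\mid\xi_{U_{\le j}\setminus\{i\}}\big).$$

The sets $U_{\le j}\setminus\{i\}$ are independent of the color of $i$. Therefore $\mathbb E_\chi\Gamma_j\le(\phi_{j-1}-\phi_j)/J$, and

$$\sum_{j=1}^J\mathbb E_\chi\Gamma_j\le\phi_0/J.\tag{17}$$

Fix a coloring, an index $j$ and a possible value of $\xi_{U_{\le j-1}}$. Let $\nu$ be the conditional law of $S\cap U_j$. It is supported on $\Delta$. Let $\lambda_i$ be the probability under $\nu$ that $i$ is present, and let $\pi$ be the product law with these marginals.

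Because $\Delta$ is closed under subsets, the probability of $\xi_i=1$ given all other coordinates is at most $m_i^{-\ell-1}$. Averaging gives $\lambda_i\le m_i^{-\ell-1}$. Also $\pi(\{S'\})\le\lambda(S')$ for every set $S'$. Jensen's inequality and Lemma 8 now yield

$$\mathbb E_{S'\sim\nu}\log m(S')-\operatorname{KL}(\nu\|\pi)\le\log\sum_{S'\in\Delta}\pi(\{S'\})\,m(S')\le4h+4\sum_{i\in U_j}\frac{\lambda_i}{m_i}.$$

The average of $\operatorname{KL}(\nu\|\pi)$ over $\xi_{U_{\le j-1}}$ equals $\Gamma_j$. Average the last display over this conditioning and over colorings, and sum over $j$. By Eqs. (16) and (17), and since $4/m_i\le\frac14\log m_i$,

$$w\le\frac{\theta w+h}{J}+4Jh+4\,\mathbb E\sum_{i\in S}\frac1{m_i}\le\frac w2+\frac h2+8\theta h+\frac w4.$$

Thus $w\le34\,\theta h$, and Eq. (16) completes the proof. $\square$

*Proof of Theorem 4.* Let $\mu(S)$ be the fraction of $f\in\mathcal G$ with $S\subset A_f$. For each $f$, choose a fingerprint $S_f$ that minimizes $\mu(S)\,m(S)^{2\ell+2}$ over $S\subset A_f$. Comparison with the empty set gives $\mu(S_f)\le m(S_f)^{-2\ell-2}$.

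Let $u(S)$ be the fraction of $f$ with $S_f=S$. Then $u(S)\le m(S)^{-2\ell-2}$ for every $S\in\Delta$, and so

$$1=\sum_{S\in\Delta}u(S)\le\max_S\sqrt{u(S)}\ \sum_{S\in\Delta}m(S)^{-\ell-1}=Z\max_S\sqrt{u(S)}.$$

By Lemma 9, some $S$ has $u(S)\ge Z^{-2}\ge e^{-70\theta^2h}$. For this $S$ define

$$V=\big\{i\in U:\mu(S\cup\{i\})\ge m_i^{-2\ell-2}\mu(S)\big\}.$$

This set contains $S$. If $S_f=S$, minimality shows that it also contains $A_f\setminus S$. Finally,

$$|V|_{3\ell+2}\le\sum_{i\in U}m_i^{-\ell}\,\frac{\mu(S\cup\{i\})}{\mu(S)}.$$

The right side is the average of $|A_f|_\ell$ over those $f$ with $S\subset A_f$, so it is at most $h$. $\square$

### B. Proofs on capacity bounds

*Proof of Theorem 2.* We may assume that $H_p(\epsilon)$ is finite, where $p=1$ in part (b). If it is zero, Dirac measures show that $\rho(f(x),g(x))\le2\epsilon$ for all $f,g,x$, and one ball suffices. Otherwise it is at least $\log2$. Rescale so that $\epsilon=1/2$, and put $h=2H_p(1/2)\ge1$. Fix a probability measure $P$.

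PART (a). Set $k=\lceil q/p\rceil$, $\theta=202k$ and $\kappa=17600\,\theta^2$. For integers $j\ge0$ put

$$t_j=\theta^8(\kappa2^j)^{200/p},\qquad\delta_j=2^{-201k(j+1)}.$$

If $P\{\rho(f,g)>t_j\}\le\delta_j$ for every $j$, then

$$\int\rho(f,g)^q\,dP\le t_0^q+\sum_{j\ge0}t_{j+1}^q\delta_j\le t_0^q\Big(1+\sum_{j\ge0}2^{-k(j+1)}\Big)\le2t_0^q.\tag{18}$$

Suppose that $\mathcal G\subset\mathcal F$ has $\lfloor e^{1100\theta^2h}\rfloor+1$ elements, at mutual $L_q(P)$ distance greater than $2t_0$. This class is admissible, since $\kappa h/8=2200\,\theta^2h$. By Eq. (18), each pair of distinct elements has a level $j$ with $P\{\rho(f,g)>t_j\}>\delta_j$. Choose one such level for each pair.

For each level $j$ that occurs, draw $\lceil\kappa h/\delta_j\rceil$ independent points from $P$ and give them weight $\kappa2^j$. The resulting finite weighted sample satisfies

$$|I|_\theta\le2\kappa h\sum_{j\ge0}2^{201k(j+1)}(\kappa2^j)^{-\theta}\le4\cdot2^\theta\kappa^{1-\theta}h\le h.$$

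For each distinct pair, $\#D_{\theta^8}(f,g)$ is a sum of independent indicators with mean at least $\kappa h$. By Eq. (11), some realization has $\#D_{\theta^8}(f,g)>h$ for all distinct $f,g\in\mathcal G$. But Theorem 5 with $U=I$ gives a subclass with more than one element in which all these counts are at most $h$. This is a contradiction.

A maximal subset of $\mathcal F$ with mutual distances greater than $2t_0$ therefore has at most $e^{1100\theta^2h}$ elements. It is a cover of radius $2t_0\le C(q/p)^{408}$, which proves Eq. (5).

PART (b). Put $\tau=4/c_0$. By part (a) with exponents $1$ and $2q$, the class splits into at most $e^{Cq^2h}$ parts of $L_{2q}(P)$-diameter at most $R=Cq^{408}$. We may assume that $R\ge2\tau$.

Let $\mathcal G$ be a finite subset of one part, with mutual $L_q(P)$ distances greater than $4\tau$. Put $L=\log\#\mathcal G$. It suffices to show that $L\le Cq^2h$, and we may assume that $L\ge h$.

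Fix $g\in\mathcal G$. Let $B=R^2$, and let $\tilde f$ be $f-g$ clipped to $[-B,B]$. Then

$$\int|f-g-\tilde f|^q\,dP\le B^{-q}\int|f-g|^{2q}\,dP\le1.$$

The clipped functions thus have mutual $L_q(P)$ distances greater than $4\tau-2\ge2\tau$. Consequently, each pair differs by more than $\tau$ on a set of measure at least $(2B)^{-q}$.

Draw $n=\lceil3(2B)^qL\rceil$ independent points from $P$. With probability at least $1-e^{2L}e^{-3L}>0$, every pair differs by more than $\tau$ at one of them. Fix such a sample, and apply Theorem 1 to the functions $\tilde f/B$ with $t=\tau/B$.

Translation and clipping do not increase the $L_1$-metric capacity. Since $c_0\tau=4$, Eq. (2) bounds the dimension in Theorem 1 by $8h\le n$. The right side of Eq. (4) is increasing in $v$ on $(0,n]$. Hence

$$\frac Lh\le C\Big[q\log(2q)+\log\frac Lh\Big]^{3/2}.$$

It follows that $L/h\le C(q\log(2q))^{3/2}\le Cq^2$. $\square$

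### C. Proof of optimality

*Proof of Theorem 3.* Let $k$ be a large integer, and take a uniformly random graph on $n=8^k$ vertices. By Hoeffding's inequality, a given set of $w\ge100k$ vertices has edge density outside $[1/4,3/4]$ with probability at most

$$2e^{-w(w-1)/16}\le2e^{-6kw}.$$

There are at most $e^{3kw}$ sets of this size. We can therefore fix a graph in which every set of at least $100k$ vertices has density in $[1/4,3/4]$. Its complement has the same property.

We count cliques by the averaging argument of Erdős [24]. Every set of $4^k$ vertices contains a clique or an independent set of size $k$. The total number of these is thus at least

$$\binom nk\Big/\binom{4^k}k\ge(n/4^k)^k=2^{k^2}.$$

After passing to the complement if necessary, the graph has at least $2^{k^2-1}$ cliques. Let $\mathcal F$ consist of the indicators of all cliques, including the empty one. Put $\epsilon=n^{-1/q}/(3K)$. Under the uniform measure, distinct indicators are at $L_q$ distance at least $3K\epsilon$. Hence

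$$H_q(K\epsilon)\ge(k^2-1)\log2.\tag{19}$$

Let $N(w)$ be the largest number of cliques within a set of at most $w$ vertices. While at least $100k$ vertices remain in such a set, one of them has at most $3w/4$ neighbors among the remaining vertices. Count the cliques containing it, and delete it. This gives

$$N(w)\le2^{100k}+wN(3w/4),$$

and $N(w)\le2^{100k}$ for $w<100k$. Iterating yields $\log N(w)\le C(k+\log^2w)$ for $w\ge2$.

Now let $P$ be any probability measure on the vertices. Let $T$ be the set of vertices with mass at least $\epsilon^p/(100k)$. Every clique has fewer than $100k$ vertices. Intersecting it with $T$ therefore changes its indicator by at most $\epsilon$ in $L_p(P)$. Moreover,

$$\#T\le100k\,\epsilon^{-p}=100k\,(3K)^p\,8^{kp/q}.$$

For $k$ sufficiently large in terms of $p,q,K$, we conclude that $H_p(\epsilon)\le Ck^2(p/q)^2$. Together with Eq. (19), this proves the stated inequality. A Dirac measure shows that $H_p(\epsilon)>0$. $\square$

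### D. Proofs on generalization performance

*Proof of Corollary 6.* Put $\mathcal R=\mathbb ER_n\mathcal F_r$ and $W=\sup_{f\in\mathcal F_r}n^{-1}\sum_if(X_i)^2$. Symmetrization and contraction give $\mathbb EW\le r+4b\mathcal R$; see [1, Eq. (20)] and [21]. The truncated entropy integral [25] and the monotonicity of $H_2$ give

$$\mathbb E_\sigma R_n\mathcal F_r\le C\alpha+\frac C{\sqrt n}\left[\int_\alpha^{\sqrt r}\sqrt{H_2(\epsilon)}\,d\epsilon+\sqrt{W\,H_2(\sqrt r)}\right].$$

Take expectations, and use $\mathbb E\sqrt W\le\sqrt r+2\sqrt{b\mathcal R}$. Since $\alpha\le\sqrt r/2$, the term $\sqrt{rH_2(\sqrt r)}$ is at most twice the integral. Also,

$$C\sqrt{b\mathcal RH_2(\sqrt r)/n}\le\mathcal R/2+C^2bH_2(\sqrt r)/(2n).$$

Rearranging and applying Eq. (7) gives Eq. (13). $\square$

*Proof of Corollary 7.* If $\Psi(n)=0$, the class is a singleton and there is nothing to prove. Assume that $\Psi(n)>0$.

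UPPER BOUNDS. The square loss on $[-1,1]$ is $1/8$-exp-concave. Exponentially weighted averaging over $N$ functions therefore has cumulative regret at most $8\log N$ on every sequence [26, Ch. 3].

By Theorem 2, $\mathcal F$ contains an $L_2(P_X)$-cover of radius $C\epsilon$ with $\log N\le CH_1(\epsilon)$. One of its members has excess risk at most $C^2\epsilon^2$. Averaging over this cover gives $\mathcal V_n\le C[H_1(\epsilon)+n\epsilon^2]$ for every $\epsilon$.

When $P_X$ is unknown, we use a cover that depends symmetrically on the inputs, as with the exchangeable priors of [27]. Given a test input $X_{n+1}$, select a cover of radius $C\epsilon$ for the empirical $L_2$ distance on $X_1,\dots,X_{n+1}$. Select it greedily along a fixed enumeration of $\mathcal F$. Its members are separated, so Eq. (7) again gives $\log N\le CH_1(\epsilon)$.

For $1\le t\le n+1$, let $\hat f_t$ be the exponentially weighted average over this cover based on the first $t-1$ examples. Predict with the mean of the values $\hat f_t(X_{n+1})$. Exchanging examples $t$ and $n+1$ leaves $\hat f_t$ unchanged, so its expected losses on these two examples agree.

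Compare with the member of the cover closest to $f^*$, which is determined by the inputs. Convexity and the regret bound give

$$\mathbb E\,\mathcal E(\hat f)-\mathcal E(f^*)\le C^2\epsilon^2+\frac{CH_1(\epsilon)}{n+1}.$$

A nearly optimal choice of $\epsilon$ proves the last assertion.

LOWER BOUND. Choose $\epsilon$ with $n\epsilon^2=\Psi(n)/2$. Then $H_1(\epsilon)\ge\Psi(n)/2$. There are therefore a measure $P_X$ and $M\ge e^{\Psi(n)/2}$ members of $\mathcal F$ that are $\epsilon$-separated in $L_1(P_X)$, and hence in $L_2(P_X)$. In particular, $M\ge2$.

Draw $f^*$ uniformly from these members, and let $Y\in\{-1,1\}$ have conditional mean $f^*(X)$. The laws of one example under two distinct members have Hellinger affinity at most $1-\epsilon^2/8$.

Let $\mathcal I$ be the mutual information between $f^*$ and the $n$ examples. Haussler and Opper [23] proved that $\mathcal I\ge-\mathbb E_f\log\mathbb E_g\,\beta(f,g)^n$, where $\beta$ is the affinity and $f,g$ are independent draws from the prior. With $s=\Psi(n)/16$, this gives

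$$\mathcal I\ge-\log\Big(\frac1M+\Big(1-\frac1M\Big)e^{-s}\Big)\ge-\log\min\Big\{2e^{-s},\frac{1+e^{-s}}2\Big\}\ge cs.$$

Clipping estimators to $[-1/2,1/2]$ does not increase their risk. For two sign variables with means $u,v$ in this interval, the Kullback–Leibler divergence is at most $\frac43(u-v)^2$. The clipped estimators and $P_X$ define a joint predictive law for the sample. Its average divergence from the true law is at least $\mathcal I$. By the chain rule,

$$\mathcal I\le\frac43\sum_{t=1}^n\mathbb E\|\hat f_t-f^*\|_{L_2(P_X)}^2.$$

Hence $\mathcal V_n\ge c\Psi(n)$. $\square$
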